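\documentclass{article}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,total={5.5in,8in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pol}{\mathcal{P}}

\title{Arithmetic Obstructions to Finite Convergent Representations in Transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All predictive transducers implementing an interface reduce to a minimal one, which often has infinitely many states. We ask whether this common target can be made finite by allowing an error $\delta$, in the sense of the approximate homomorphisms of Cifuentes. We show that this can fail even for a system with two hidden states that forgets its past exponentially fast, and that the obstruction is arithmetic. Our systems are one-bit memory cells whose writes fail with given probabilities, called \textit{rates}. For a single rate $\lambda$, a target with $O(1/\delta)$ states exists unless $\lambda$ is algebraic and has a Galois conjugate on the unit circle. For several rational rates, such a target exists if the rates are all reciprocals of integers or all powers of one rational number. In every remaining case of these two families, once there are enough write actions, no finite target does appreciably better than a single state. For the rates $1/3$ and $2/3$, the predictive states are dense in an interval and yet no two of them can be merged. Every cell also has a non-minimal predictive implementation that reduces to $O(1/\delta)$ states, so it is exact minimization that creates the obstruction.
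\end{abstract}

\section{Introduction}

Neural networks trained on similar data often develop similar internal representations \cite{huh}. For sequence prediction there is a natural candidate for what they share, namely the beliefs of an optimal observer about the hidden state of the world. Such beliefs have been found in the residual stream of transformers \cite{shai}. In the language of transducers they are the states of the $\epsilon$-transducer $E(\I)$ of the observable behaviour $\I$ \cite{barnett}, and every predictive model of $\I$ maps homomorphically onto $E(\I)$ \cite{rosas}. Cifuentes \cite{cif} introduced approximate reductions between transducers and gave conditions under which models of nearby behaviours still map approximately onto $E(\I)$.

These results concern maps \emph{into} $E(\I)$. However, $E(\I)$ is often infinite even when the world has two hidden states, and then no finite model can map onto it. It is therefore natural to look at maps \emph{out of} it:
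\begin{center}
\emph{If we tolerate an error $\delta$, can the convergent representation be finite?}
\end{center}

For a system that forgets its past quickly, one expects a positive answer: round the belief after each step, and the errors will not accumulate. But the rounded value depends on the history. Two histories with exactly the same belief may be rounded differently, while a reduction from $E(\I)$ must treat them alike. A finite target has to respect all such coincidences at once. We show that whether it can do so depends on the arithmetic of the transition probabilities.

\paragraph{Our Contributions.}
We study one-bit memory cells in which a write leaves the bit untouched with some probability $\lambda$, its \emph{rate}. A parameter $m$ controls how many writes are available. A target with one state always achieves error $1/2$.

\begin{enumerate}
\item We classify cells with one rate. If $\lambda$ has no Galois conjugate on the unit circle, then $O(1/\delta)$ states suffice. Otherwise every finite target has error at least $1/2-O(1/m)$ (Corollary~\ref{cor:one}).

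\item In the second case we describe what a finite target can retain. Away from the boundary of the state space, it sees only the residue of the belief, suitably scaled, modulo an ideal of $\Z[\lambda]$ (Theorem~\ref{thm:periodic}).

\item We classify cells with any number of rational rates, and find the same gap. The good cases are exactly those in which all rates are reciprocals of integers or all are powers of one rational number (Corollary~\ref{cor:rational}).

\item For two rational rates with the same denominator, every reduction with error below $1/2-O(1/m)$ is a bijection, even if infinite targets are allowed (Theorem~\ref{thm:nomerge}). This yields a two-state hidden Markov model with infinitely many predictive states, no two of which can be merged with small error.
\end{enumerate}

Section~\ref{sec:prelim} recalls the definitions we need, and Section~\ref{sec:cells} introduces memory cells. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:conclusion}. The Appendix contains the proofs.

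\paragraph{Related work.}
Approximate quotients of finite models are studied in \cite{ravindran,kiefer,spork}. For forgetful systems, finite approximations of the \emph{behaviour} go back to Rabin \cite{rabin}. They include the symbolic models of control theory \cite{pola} and recent finite-state filters for hidden Markov models \cite{feng}. In these constructions the finite state need not be a function of the exact state. Marzen and Crutchfield \cite{marzen} do partition the set of beliefs, but do not require the updates to respect the partition. The reductions of \cite{cif} impose both requirements.

Our problem is also connected to numeration systems. The infinite digit strings of value zero in a base $\beta>1$ are recognizable by an automaton for every integer digit set exactly when $\beta$ is a Pisot number \cite{frougny,berend,fp}. For finite strings the relevant condition is the absence of conjugates on the unit circle \cite{frougny,atz}, and our positive result uses the finiteness of carries from that theory. Those results concern exact tests of equality. They leave open whether an automaton whose state depends only on the represented number can \emph{estimate} that number. Theorem~\ref{thm:periodic} rules this out, and we know of no earlier result of this kind. Its proof uses bounded solutions of a linear recurrence, which also play a central role in the study of nonexpansive automorphisms \cite{ls}.

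The conclusion of Theorem~\ref{thm:periodic} resembles Cobham's theorem \cite{cobham} and its recent versions for number fields \cite{chiera}, but it needs only one base. We borrow from Krebs \cite{krebs} the idea of obtaining local periods from redundant digits. For rational rates we examine two commuting contractions near a common fixed point, as in \cite{furstenberg,bbb}. Unlike in Cobham's theorem, independent integer bases fall on the good side of our classification.

\section{Transducers and approximate reductions}\label{sec:prelim}

We follow the terminology of \cite{cif}. A \textbf{transducer} has countable sets of states, actions and outputs, an initial distribution $\iota$, and a kernel $\kappa(s',o\mid s,a)$. Its \textbf{interface} $\I$ gives the law of the outputs for each finite sequence of actions. Conditioning on a history $h$ of actions and outputs that has positive probability gives the residual interface $\I^h$.

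A transducer is \textbf{predictive} if every state that is possible after $h$ generates $\I^h$. The \textbf{$\epsilon$-transducer} $E(\I)$ has the distinct residual interfaces as states and starts at $\I$. From $\I^h$, on action $a$, it draws an output $o$ according to $\I^h$ and moves to $\I^{h(a,o)}$.

\begin{definition}[\cite{cif}]
Let $T_1,T_2$ have the same actions and outputs. A \textbf{$\delta$-reduction} from $T_1$ to $T_2$ is a surjection $\phi$ between their state sets such that $\|\phi_*\iota_1-\iota_2\|_{\mathrm{TV}}\le\delta$ and, for all states $s$ and actions $a$,
\[
\bigl\|(\phi\times\mathrm{id})_*\kappa_1(\cdot,\cdot\mid s,a)-\kappa_2(\cdot,\cdot\mid\phi(s),a)\bigr\|_{\mathrm{TV}}\le\delta .
\]
\end{definition}

We write $N_\delta(T)$ for the least number of states of a transducer that receives a $\delta$-reduction from $T$, with $N_\delta(T)=\infty$ if there is no finite one. The target need not be predictive.

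The transducer $E(\I)$ is predictive, every predictive implementation of $\I$ has a $0$-reduction to it, and errors add under composition \cite[Propositions 1 and 2]{cif}. Our question therefore concerns a single number.

\begin{observation}
The least number of states of a transducer that receives $\delta$-reductions from all predictive implementations of $\I$ is $N_\delta(E(\I))$.
\end{observation}

\section{Memory cells and their congruences}\label{sec:cells}

\begin{definition}
Let $\Lambda\subset(0,1)$ be a finite nonempty set of \textbf{rates} and let $m\ge1$ be an integer. The \textbf{memory cell} $T_{\Lambda,m}$ has states $\pm1$, a uniform initial distribution, and the following actions.
\begin{itemize}
\item A \textbf{read} outputs the current state and draws a new one uniformly.
\item For each $\lambda\in\Lambda$ and each integer \textbf{digit} $d$ with $|d|\le(1-\lambda)m$, a \textbf{write} $(\lambda,d)$ outputs a blank and moves from $s$ to $s'$ with probability $\frac12\bigl(1+s'(\lambda s+d/m)\bigr)$.
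\end{itemize}
\end{definition}

A write thus keeps the bit with probability $\lambda$, and otherwise replaces it by a coin whose bias is set by $d$. The interface has rank at most two, and the past is forgotten exponentially fast under every sequence of actions.

Let $x$ be $m$ times the expected value of the bit given the history. A write acts on $x$ by the \textbf{write map}
\[
f_{\lambda,d}(x)=\lambda x+d .
\]
A read outputs $\pm1$ with probability $\frac12(1\pm x/m)$ and resets $x$ to $0$. Hence $x$ and the residual interface determine each other. We can therefore identify the states of the $\epsilon$-transducer $E_{\Lambda,m}$ with the orbit $X\subset[-m,m]$ of $0$ under the write maps.

\begin{definition}
A \textbf{congruence} is an equivalence relation $\sim$ on $X$ such that $x\sim y$ implies $f(x)\sim f(y)$ for every write map $f$. Its \textbf{width} is $\sup\{|x-y|:x\sim y\}$.
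\end{definition}

\begin{lemma}\label{lem:dictionary}
If $\delta<1/2$, the fibres of any $\delta$-reduction from $E_{\Lambda,m}$ are the classes of a congruence of width at most $4m\delta$. Conversely, for any $\delta\ge0$, the classes of a congruence of width at most $4m\delta$ are the fibres of a $\delta$-reduction.
\end{lemma}

In particular $N_{1/2}(E_{\Lambda,m})=1$. The classes of a congruence need not be intervals, and our lower bounds assume nothing about their shape.

Before minimization there is no obstruction. Let $U_{\Lambda,m}$ be the predictive implementation whose state is the list of writes since the last read. The usual rounding argument applies to it.

\begin{proposition}\label{prop:tree}
For all $\Lambda$, $m$ and $\delta>0$, we have $N_\delta(U_{\Lambda,m})\le1+\dfrac{1}{(1-\max\Lambda)\,\delta}$.
\end{proposition}

For the minimal implementation we will find two opposite behaviours.

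\begin{definition}
The set $\Lambda$ is \textbf{compressible} if for every $m$ there is a constant $C$ such that $N_\delta(E_{\Lambda,m})\le C/\delta$ for all $0<\delta\le1$. It is \textbf{incompressible} if there is a constant $c$ such that $N_\delta(E_{\Lambda,m})=\infty$ whenever $0\le\delta<1/2-c/m$.
\end{definition}

The order $1/\delta$ is optimal for large $m$. To see this, fix $\lambda\in\Lambda$ and let $D=\lfloor(1-\lambda)m\rfloor$. If $2\lambda D\ge1-\lambda$, the interval $|x|\le D/(1-\lambda)$ is the union of its images under the write maps of rate $\lambda$. Then $X$ is dense in this interval, and Lemma~\ref{lem:dictionary} gives $N_\delta(E_{\Lambda,m})=\Omega(1/\delta)$.

A congruence for $\Lambda$ restricts to a congruence for any nonempty subset of $\Lambda$. Hence a set of rates that contains an incompressible set is incompressible.

\section{Approximate reductions to finite transducers}\label{sec:results}

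\subsection{Existence of finite targets}

We say that a real number has a \textbf{unimodular conjugate} if it is algebraic and its minimal polynomial over $\Q$ has a complex root of modulus one. Transcendental numbers have none, and neither do rational numbers in $(0,1)$.

\begin{theorem}\label{thm:positive}
The set $\Lambda$ is compressible in each of the following cases.
\begin{enumerate}
\item All rates are reciprocals of integers.
\item All rates are integer powers of one number $\theta\in(0,1)$ that has no unimodular conjugate.
\end{enumerate}
\end{theorem}

In the first case we can cut $X$ into intervals. In the second we repair the rounding argument. If two beliefs can be made equal by applying the same number of writes to each, then their difference lies in a finite set of \emph{carries}. We label $x$ by the rounded values of all histories whose belief differs from $x$ by a carry. This label depends only on $x$, it can be updated, and it costs only a constant factor in the number of states.

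\subsection{Non-existence for a rate with a unimodular conjugate}\label{sec:salem}

Let $\Lambda=\{\lambda\}$ with $\lambda$ algebraic, and let $P\in\Z[z]$ be its minimal polynomial, with coprime coefficients. For a polynomial $A$, the norms $\|A\|_1$ and $\|A\|_\infty$ refer to its coefficients. Put
\[
L=\|P\|_1,\qquad D=\lfloor(1-\lambda)m\rfloor,\qquad \nu(A)=\inf_{Q\in\R[z]}\|A-PQ\|_\infty .
\]
The seminorm $\nu$ depends only on $A$ modulo $P$, so we may set $\nu(x)=\nu(A)$ when $x=A(\lambda)$ with $A\in\Z[z]$. Define the \textbf{bulk} as $\{x\in\Z[\lambda]:\nu(x)\le D-L\}$. It includes every state that can be reached with digits of absolute value at most $D-L$.

Equality modulo $r\Z[\lambda]$, for a positive integer $r$, is a congruence with finitely many classes. The next theorem says that, on the bulk, every congruence with finitely many classes is a coarsening of one of these.

\begin{theorem}\label{thm:periodic}
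Suppose that $\lambda$ has a unimodular conjugate and that $D>L$. Then the bulk is contained in $X$, and every congruence $\sim$ with finitely many classes has the following properties.
\begin{enumerate}
\item There is an integer $r\ge1$ such that $x\sim y$ whenever $x,y$ lie in the bulk and $x-y\in r\Z[\lambda]$.
\item The width of $\sim$ is at least $2(D-L)/(1-\lambda)$.
\end{enumerate}
Consequently, $N_\delta(E_{\Lambda,m})=\infty$ for $\delta<\frac{D-L}{2(1-\lambda)m}$, and $\{\lambda\}$ is incompressible.
\end{theorem}

A unimodular conjugate produces arbitrarily long arithmetic progressions of carries. A finite target must confuse two terms of such a progression, and further writes turn this confusion into a period.

\begin{corollary}\label{cor:one}
Let $\Lambda$ consist of integer powers of one number $\theta\in(0,1)$. If $\theta$ has a unimodular conjugate, then $\Lambda$ is incompressible. Otherwise it is compressible.
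\end{corollary}

\begin{example}\normalfont
The polynomial $z^4-z^3-z^2-z+1$ has two roots on the unit circle and a root $\lambda\approx0.58069$, the reciprocal of a Salem number. Take $m=100$, so that $L=5$ and $D=41$. The non-minimal implementation $U_{\{\lambda\},100}$ has a $0.01$-reduction to at most $239$ states. The minimal implementation has no $0.42$-reduction to any finite transducer. If the rate is changed to $0.581$, the minimal implementation has finite targets for every $\delta>0$.
\end{example}

\subsection{Non-existence for independent rational rates}\label{sec:rational}

With one rate, the obstruction requires irrational probabilities. With two rates it does not. Let $\lambda=p/q$ and $\mu=p'/q'$ be rates in lowest terms, and put
\[
b=m-\max\Bigl\{\frac{2p}{1-\lambda},\frac{2p'}{1-\mu}\Bigr\}.
\]
We call $m$ \textbf{large} if $b\ge\max\{q,q'\}$, $(1-\lambda)m\ge q$ and $(1-\mu)m\ge q'$. The rates are \textbf{independent} if $\log\mu/\log\lambda$ is irrational.

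\begin{theorem}\label{thm:rational}
Let $\Lambda=\{\lambda,\mu\}$, where $\lambda$ and $\mu$ are independent rational rates with $pp'>1$, and let $m$ be large. Then every congruence with finitely many classes has width at least $2b$. Consequently, $N_\delta(E_{\Lambda,m})=\infty$ for $\delta<b/(2m)$, and $\Lambda$ is incompressible.
\end{theorem}

The proof examines the largest accumulation point of a class. If this point lies inside $(-b,b)$, it must be rational, and the class must approach it $\ell$-adically as well, for every prime $\ell$ dividing $pp'$. Two independent contractions then let us approach it in the real metric while keeping one $\ell$-adic distance fixed.

\begin{corollary}\label{cor:rational}
Let $\Lambda\subset\Q$. If all rates are reciprocals of integers, or all are integer powers of one rational number, then $\Lambda$ is compressible. Otherwise it is incompressible.
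\end{corollary}

Thus $\{1/2,1/3\}$ and $\{2/3,4/9\}$ are compressible, while $\{1/2,2/3\}$ and $\{1/5,2/3\}$ are incompressible.

\subsection{Minimal transducers in which no states can be merged}

When the denominators agree, the assumption that the target is finite can be dropped.

\begin{theorem}\label{thm:nomerge}
Let $\Lambda=\{p/q,p'/q\}$ consist of two distinct rates in lowest terms, and let $m$ be large. Then every congruence other than equality has width at least $2b$. Consequently, every $\delta$-reduction from $E_{\Lambda,m}$ with $\delta<b/(2m)$ is a bijection.
\end{theorem}

\begin{example}\label{ex:thirds}\normalfont
Take $\Lambda=\{1/3,2/3\}$ and $m=15$. The cell has $33$ actions, $b=3$, and $m$ is large. The predictive states are dense in an interval, so some pairs of them make almost identical predictions. Nevertheless, a reduction that merges any two of them has error at least $1/10$.
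\end{example}

Choosing the actions at random gives an example without control.

\begin{corollary}\label{cor:hmm}
There is a hidden Markov model with two states, $34$ output symbols and rational probabilities whose $\epsilon$-transducer is infinite and admits only bijective $\delta$-reductions for $\delta<1/330$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

\textbf{Summary.} The predictive models of an interface share a representation, but it may be impossible to make this representation finite, even approximately. Low rank and exponential forgetting do not suffice. For memory cells with one rate or with rational rates, we determined exactly which rates allow it for every $m$. The order of operations matters: a redundant model of a cell can always be compressed, whereas its exact minimization may admit no further merging.

\textbf{Limitations.} The lower bounds need enough write actions, and we do not classify cells with small $m$ or with arbitrary sets of irrational rates. They also rely on exact coincidences between beliefs, which a perturbation of the probabilities can remove. They show how demanding worst-case homomorphisms out of $E(\I)$ are. By Proposition~\ref{prop:tree}, they do not say that the cells are hard to predict with finite memory.

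\textbf{Future work.}
\begin{itemize}
\item \textbf{General rates}: is every finite set of rates either compressible or incompressible?
\item \textbf{Decidability}: given a finite transducer with rational probabilities, can one decide whether its $\epsilon$-transducer has finite targets for all $\delta>0$?
\item \textbf{Average error}: \cite{cif} suggests homomorphisms that may fail on a small set of states. Our proofs use the error bound at every state, and we do not know which obstructions survive this relaxation.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Polynomials and carries}

Let $\Pol_t$ be the set of $A\in\Z[z]$ with $\|A\|_\infty\le t$. We write $A_i$ for the coefficient of $z^i$, with $A_i=0$ for $i<0$. For $k\ge0$ we split $A=A_{<k}+z^kA_{\ge k}$, where $\deg A_{<k}<k$.

In this subsection $\lambda\in(0,1)$ is algebraic, $P$, $L$ and $\nu$ are as in Section~\ref{sec:salem}, and $n=\deg P$.

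\begin{lemma}\label{lem:carry}
The numbers $\pi_i=P_{\ge i}(\lambda)$, for $1\le i\le n$, are linearly independent over $\Q$. For every polynomial $Q$ and every $k\ge0$,
\[
(PQ)_{\ge k}(\lambda)=\sum_{i=1}^nQ_{k-i}\,\pi_i .
\]
\end{lemma}

\begin{proof}
The polynomials $P_{\ge i}$ have distinct degrees $n-i<n$, which gives independence. By linearity it suffices to check the identity for $Q=z^t$. If $t\ge k$, the left side is $\lambda^{t-k}P(\lambda)=0$. If $t=k-i$ with $i\ge1$, it is $P_{\ge i}(\lambda)$, which vanishes for $i>n$.
\end{proof}

\begin{lemma}\label{lem:seminorm}
The seminorm $\nu$ has the following properties.
\begin{enumerate}
\item For $A,G\in\R[z]$, we have $\nu(GA)\le\|G\|_1\nu(A)$ and $|A(\lambda)|\le\nu(A)/(1-\lambda)$.
\item $\sum_{k\ge0}\nu(z^k)<\infty$.
\item If $x\in\Z[\lambda]$ and $\nu(x)<t$, then $x=A(\lambda)$ for some $A\in\Z[z]$ with $\|A\|_\infty<t+L/2$.
\item For every integer $r\ge1$, the set $r\Z[z]$ is dense in $\R[z]$ with respect to $\nu$.
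\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from the same inequalities for $\|\cdot\|_\infty$.

For item 2, extend $\nu$ to $\mathbb C[z]$ by allowing complex $Q$. Taking real parts shows that this does not change $\nu$ on $\R[z]$. The roots $\alpha$ of $P$ are simple. If $W_\alpha$ are their Lagrange polynomials, then $z^k\equiv\sum_\alpha\alpha^kW_\alpha\pmod P$. For $|\alpha|\ge1$ and any integer $t\ge1$,
\[
W_\alpha\equiv W_\alpha\cdot\frac1t\sum_{i=0}^{t-1}(z/\alpha)^i\pmod P,
\]
since the two sides agree at every root. The coefficients of the right side are bounded by $\|W_\alpha\|_1/t$, so $\nu(W_\alpha)=0$. Hence $\nu(z^k)\le\sum_{|\alpha|<1}|\alpha|^k\nu(W_\alpha)$, which is summable.

For item 3, write $x=B(\lambda)$ with $B\in\Z[z]$, and choose $Q$ with $\|B-PQ\|_\infty<t$. Round the coefficients of $Q$ to the nearest integers to get $Q'$, and take $A=B-PQ'$.

For item 4, let $G\in\R[z]$. Since $P(0)\ne0$, for each $k$ there is $H\in\R[z]$ of degree less than $n$ with $G\equiv rz^kH\pmod P$. Rounding $H$ to $H'\in\Z[z]$ gives $\nu(G-rz^kH')\le rn\,\nu(z^k)$, which tends to $0$.
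\end{proof}

\begin{lemma}\label{lem:progression}
Suppose that $\lambda$ has a unimodular conjugate, and let $M\ge1$. There are a nonzero $\eta\in\Z[\lambda]$ and an integer $k_0$ with the following property. For all integers $k\ge k_0$ and $|j|\le M$, some $Z_j\in\Pol_{L/2}$ satisfies
\[
Z_j(\lambda)=0\qquad\text{and}\qquad(Z_j)_{\ge k}(\lambda)=j\eta .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be a root of $P$ with $|\omega|=1$. By Dirichlet's simultaneous approximation theorem, there are integers $a\ge1$ and $c_1,\dots,c_n$ such that the sequence $u_t=a\operatorname{Re}(\omega^{t+1})$, $t\in\Z$, satisfies
\[
|u_{-i}-c_i|\le\frac1{4M}\qquad(1\le i\le n).
\]
Since $c_1=a\ne0$, the number $\eta=\sum_ic_i\pi_i$ is nonzero by Lemma~\ref{lem:carry}. We have $|u_t|\le a$. Also $\sum_lP_lu_{t-l}=0$ for all $t$, because $\omega^{-1}=\bar\omega$ is a root of $P$.

Let $k>4MLan$ and put $\chi_t=\max\{0,1-|t|/k\}$. Define $Q_{k+t}$ to be an integer nearest to $j\chi_tu_t$. It vanishes for $|t|\ge k$, so this defines a polynomial $Q\in\Z[z]$. Let $Z_j=PQ$. For every $t$,
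\[
|(Z_j)_{k+t}|\le\frac L2+|j|\,\Bigl|\sum_lP_l(\chi_{t-l}-\chi_t)u_{t-l}\Bigr|\le\frac L2+\frac{MLan}{k}<\frac{L+1}2 .
\]
Both $L$ and the coefficients of $Z_j$ are integers, so $Z_j\in\Pol_{L/2}$. For $1\le i\le n$ we have $|j\chi_{-i}u_{-i}-jc_i|\le Man/k+1/4<1/2$. Thus $Q_{k-i}=jc_i$, and Lemma~\ref{lem:carry} gives $(Z_j)_{\ge k}(\lambda)=j\eta$.
\end{proof}

\subsection{Predecessors for rational rates}\label{apx:pred}

Here $\Lambda=\{\lambda,\mu\}$ and $b$ are as in Section~\ref{sec:rational}, and $m$ is large. For a prime $\ell$, we write $v_\ell$ for the $\ell$-adic valuation and $|x|_\ell=\ell^{-v_\ell(x)}$. A rational $x$ is \emph{integral at $\ell$} if $v_\ell(x)\ge0$. Let
\[
R=\Z[1/(qq')],\qquad\B=R\cap[-b,b],
\]
and note that $X\subset R$. We call $y$ a \emph{$\lambda$-predecessor} of $x$ if $y\in\B$ and some write map of rate $\lambda$ sends $y$ to $x$. The next lemma also holds with $\mu,q'$ in place of $\lambda,q$.

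\begin{lemma}\label{lem:pred}
Let $x\in\B$.
\begin{enumerate}
\item There is a coset of $q\Z$ in $R$ whose elements $y$ satisfy $x-\lambda y\in\Z$ and are integral at every prime at which $x$ is integral.
\item Every $y\in\B$ with $x-\lambda y\in\Z$ and $|x-y|\le2q$ is a $\lambda$-predecessor of $x$.
\item The coset in item 1 contains a $\lambda$-predecessor $y$ of $x$ with $|y|\le\max\{q,|x|-q\}$.
\item $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Chinese remainder theorem, there is $d\in\Z$ with $v_\ell(x-d)\ge v_\ell(p)$ for every prime $\ell\mid p$ at which $x$ is integral. The coset $q(x-d)/p+q\Z$ satisfies item 1.

For item 2, the integer $x-\lambda y$ is an allowed digit because
\[
|x-\lambda y|\le(1-\lambda)|x|+\lambda|x-y|\le(1-\lambda)b+2p\le(1-\lambda)m .
\]

For item 3, choose $y$ in the coset and in $[0,q]$, $[x-2q,x-q]$ or $[x+q,x+2q]$, according to whether $|x|\le q$, $x>q$ or $x<-q$. Then apply item 2.

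For item 4, apply item 3 repeatedly. No new prime ever enters the denominator. If $\ell\mid q$ and $v_\ell(x)<0$, a step of rate $\lambda$ increases the valuation by $v_\ell(q)$, and the same holds for $\mu$ and $q'$. So enough steps of rate $\lambda$, followed by enough steps of rate $\mu$, lead to an integer $d$ with $|d|\le q'\le(1-\mu)m$. This integer is $f_{\mu,d}(0)\in X$, and hence $x\in X$.
\end{proof}

\subsection{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
Let $\phi$ be a $\delta$-reduction with $\delta<1/2$, and suppose that $\phi(x)=\phi(y)$. For each action, the pushed-forward kernels at $x$ and $y$ are within $2\delta<1$ in total variation. For a write with map $f$ they are point masses, so $\phi(f(x))=\phi(f(y))$. For a read their distance is $|x-y|/(2m)$, so $|x-y|\le4m\delta$.

Conversely, take the classes of the congruence as states, start at the class of $0$, and let the writes act on classes. On a read, a class $Y$ outputs $\pm1$ with probability $\frac12(1\pm t/m)$, where $t=(\inf Y+\sup Y)/2$, and moves to the class of $0$. The quotient map is exact except on reads, where its error at $x\in Y$ is $|x-t|/(2m)\le\delta$.
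\end{proof}

In the next two proofs, $[x]_h$ denotes $x$ rounded towards zero to a multiple of $h$.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $h=2m\delta(1-\max\Lambda)$. Define $\rho$ on lists of writes as follows: the empty list has value $0$, and appending a write with map $f$ changes the value $t$ to $[f(t)]_h$. All values lie in $h\Z\cap[-m,m]$. By induction, each value is within $h/(1-\max\Lambda)=2m\delta$ of the corresponding belief $x$.

Take the image of $\rho$ as the state set of the target, with initial state $0$ and writes acting by $t\mapsto[f(t)]_h$. A read at $t$ outputs $\pm1$ with probability $\frac12(1\pm t/m)$ and moves to $0$. Then $\rho$ is a $\delta$-reduction onto at most $1+2m/h$ states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
In the first case, let $k=\lceil1/(4m\delta)\rceil$ and put $x\sim y$ if $\lfloor kx\rfloor=\lfloor ky\rfloor$. For integers $q\ge2$ and $d$,
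\[
\lfloor k(x/q+d)\rfloor=\bigl\lfloor\lfloor kx\rfloor/q\bigr\rfloor+kd .
\]
So $\sim$ is a congruence. It has width at most $4m\delta$ and at most $2mk+1$ classes, and Lemma~\ref{lem:dictionary} applies.

In the second case, let $X^*=\{A(\theta):A\in\Pol_m\}$. This is the orbit of $0$ under the maps $x\mapsto\theta x+d$ with integer $|d|\le m$. Every write map is a composition of these maps. It therefore suffices to find an equivalence relation on $X^*$ that they preserve, with width at most $4m\delta$ and $O(1/\delta)$ classes.

\emph{Carries.} Define
\[
K=\{H_{\ge k}(\theta):H\in\Pol_{2m},\ H(\theta)=0,\ k\ge0\}.
\]
This set contains $0$, and we claim that it is finite. If $\theta$ is transcendental, then $K=\{0\}$. Otherwise let $P$ be its primitive minimal polynomial. By Gauss's lemma, each $H$ above equals $PQ$ with $Q\in\Z[z]$. Since $P$ has no root on the unit circle, $1/P$ has a Laurent expansion $\sum_tg_tz^t$ near that circle with $\sum_t|g_t|<\infty$. Comparing coefficients in $Q=H/P$ gives $\|Q\|_\infty\le2m\sum_t|g_t|$. Lemma~\ref{lem:carry}, applied to $\theta$, now shows that $K$ is finite.

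We also have the following closure property:
\begin{equation}\label{eq:closure}
G\in\Pol_{2m},\quad e\in\Z,\quad|e|\le2m,\quad\theta G(\theta)+e\in K\quad\Longrightarrow\quad G(\theta)\in K .
\end{equation}
Indeed, if $H$ and $k$ witness that $\theta G(\theta)+e\in K$, then $H_{<k}+z^k(e+zG)$ and $k+1$ witness that $G(\theta)\in K$.

\emph{Labels.} Let $h=2m\delta(1-\theta)$. Define $\rho:\Pol_m\to h\Z$ by $\rho(0)=0$ and $\rho(zA+d)=[\theta\rho(A)+d]_h$. By induction, $|\rho(A)|\le m/(1-\theta)$ and $|\rho(A)-A(\theta)|\le2m\delta$. For $x\in X^*$ put
\[
\sigma(x)=\bigl\{(B(\theta)-x,\ \rho(B)):B\in\Pol_m,\ B(\theta)-x\in K\bigr\},
\]
and let $x\sim y$ mean $\sigma(x)=\sigma(y)$.

Suppose that $x\sim y$ and $|d|\le m$. Let $(\Delta,t)\in\sigma(\theta x+d)$ be witnessed by $B=zB'+e$. The number $\Delta'=B'(\theta)-x$ is the value of a polynomial in $\Pol_{2m}$, and $\theta\Delta'+e-d=\Delta\in K$. By \eqref{eq:closure}, $\Delta'\in K$, so $(\Delta',\rho(B'))\in\sigma(x)=\sigma(y)$. Choose $B''\in\Pol_m$ with $B''(\theta)=y+\Delta'$ and $\rho(B'')=\rho(B')$. Then $zB''+e$ has value $\theta y+d+\Delta$, and $\rho(zB''+e)=t$. Hence $(\Delta,t)\in\sigma(\theta y+d)$. By symmetry, $\theta x+d\sim\theta y+d$.

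\emph{Counting.} Each label $\sigma(x)$ contains a pair $(0,t)$, and every such pair satisfies $|t-x|\le2m\delta$. So the width is at most $4m\delta$. There are $O(1/\delta)$ possible values of $t$. Given $t$, every pair $(\Delta,t')$ in the label satisfies $|t'-t-\Delta|\le4m\delta$. The label is thus a subset of a set that depends only on $t$ and has at most $|K|\bigl(1+4/(1-\theta)\bigr)$ elements. This bound does not depend on $\delta$, so there are $O(1/\delta)$ labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Here $X=\{A(\lambda):A\in\Pol_D\}$. Let $V=\{x\in\Z[\lambda]:\nu(x)<D-L+1/2\}$. By item 3 of Lemma~\ref{lem:seminorm}, each $x\in V$ equals $A(\lambda)$ for an integer polynomial with $2\|A\|_\infty<2D-L+1$, that is, with $A\in\Pol_{D-L/2}$. In particular $V$, and hence the bulk, is contained in $X$.

Let $\sim$ have $N$ classes. Apply Lemma~\ref{lem:progression} with $M=N!$ to obtain $\eta$ and $k_0$.

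\emph{Local periods.} We claim that
\begin{equation}\label{eq:period}
x\sim x+M\lambda^k\eta\qquad\text{for all }x\in V\text{ and }k\ge k_0 .
\end{equation}
Write $x=A(\lambda)$ with $A\in\Pol_{D-L/2}$. For $|j|\le M$ we have $A\pm Z_j\in\Pol_D$. Therefore
\[
y_j=(A+Z_j)_{\ge k}(\lambda)=A_{\ge k}(\lambda)+j\eta
\]
belongs to $X$. Also, for $|t|\le M$, the map $F_t(y)=\lambda^ky+(A-Z_t)_{<k}(\lambda)$ is a composition of $k$ write maps. Since $Z_t(\lambda)=0$, we have $(Z_t)_{<k}(\lambda)=-t\lambda^k\eta$, and so
\[
F_t(y_j)=x+(j+t)\lambda^k\eta .
\]
Two of $y_0,\dots,y_N$ are equivalent, say $y_i\sim y_{i+g}$ with $1\le g\le N$. Applying $F_{s-i}$ gives $x+s\lambda^k\eta\sim x+(s+g)\lambda^k\eta$ for every integer $0\le s\le M$. As $g$ divides $M$, this proves \eqref{eq:period}.

\emph{Item 1.} By items 1 and 2 of Lemma~\ref{lem:seminorm}, we can choose $k_1\ge k_0$ so that $\tau=M\lambda^{k_1}\eta$ satisfies $\sum_{i\ge0}\nu(\tau\lambda^i)<1/2$. Let $x,y$ lie in the bulk, with $y-x=\tau\sum_{i=0}^ea_i\lambda^i$ and $a_i\in\Z$.

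Call an integer vector $(n_0,\dots,n_e)$ \emph{good} if there is $t\in[0,1]$ with $|n_i-ta_i|\le1$ for all $i$. For a good vector, the triangle inequality in $\R[z]/(P)$ gives
\[
\nu\Bigl(x+\tau\sum_in_i\lambda^i\Bigr)\le(1-t)\nu(x)+t\nu(y)+\sum_i\nu(\tau\lambda^i)<D-L+\frac12,
\]
so the corresponding point lies in $V$. We can pass from the zero vector to $(a_i)$ through good vectors, changing one coordinate by $\pm1$ at a time. To do so, increase $t$ from $0$ to $1$ in steps that change each $ta_i$ by at most $1/2$, and after each step update the coordinates one by one to integers nearest to $ta_i$. Consecutive points lie in $V$ and differ by some $\pm\tau\lambda^i$, so they are equivalent by \eqref{eq:period}. Hence $x\sim y$.

Finally, $\tau^{-1}\in\Q[\lambda]$, so $r\Z[\lambda]\subset\tau\Z[\lambda]$ for some integer $r\ge1$.

\emph{Item 2.} For $0<s<1$ and $k\ge1$, let $G=s(D-L)(1+z+\dots+z^{k-1})$. Then $\nu(G)<D-L$. By items 1 and 4 of Lemma~\ref{lem:seminorm}, the bulk contains points $x\in r\Z[\lambda]$ arbitrarily close to $G(\lambda)$. For these points, $-x\sim0\sim x$. Letting $s\to1$ and $k\to\infty$ shows that the width is at least $2(D-L)/(1-\lambda)$.

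The statement about $N_\delta$ follows from Lemma~\ref{lem:dictionary}. Since $D>(1-\lambda)m-1$, the set $\{\lambda\}$ is incompressible with $c=(L+1)/(2(1-\lambda))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
If $\omega$ is a unimodular conjugate of $\theta$, then $\omega^a$ is a unimodular conjugate of $\theta^a$. By Theorem~\ref{thm:periodic}, $\Lambda$ contains an incompressible singleton. The other case is Theorem~\ref{thm:positive}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
We use the notation of Appendix~\ref{apx:pred}. Fix a congruence with finitely many classes. For an infinite class $Y$, let $s(Y)$ be its largest accumulation point in $\R$. An \emph{extremal sequence} in $Y$ is a sequence of distinct points of $Y\cap\B$ that converges to $s(Y)$. We will show that no extremal sequence exists.

This implies the theorem. Indeed, $\B\subset X$ is dense in $[-b,b]$, so some class $Y$ accumulates at $0$. If $s(Y)<b$, then $Y$ contains an extremal sequence. Hence $\sup Y\ge b$. The reflection $x\mapsto-x$ maps congruences to congruences, so also $\inf Y\le-b$. The width is therefore at least $2b$. The remaining claims follow from Lemma~\ref{lem:dictionary}, since $m-b$ is constant and all but finitely many $m$ are large.

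Suppose, then, that extremal sequences exist. Form a finite directed graph whose vertices are the classes that contain one. Draw an edge from $Y'$ to $Y$, labelled by a write map $f$, if $f(Y')\subset Y$ and $f(s(Y'))=s(Y)$. Let $S$ be the finite set of values $s(Y)$ at the vertices.

\emph{Step 1: pulling back.} Let $(x_n)$ be extremal in $Y$. Fix one of the two rates and choose any predecessor $y_n$ of each $x_n$ for that rate. Pass to a subsequence on which the write map $f$ and the class $Y'$ of $y_n$ are constant. Then $f(Y')\subset Y$, so $f(s(Y'))\le s(Y)$. On the other hand, the $y_n$ are distinct and converge to $f^{-1}(s(Y))$. Since $f$ is increasing, it follows that $f(s(Y'))=s(Y)$ and that $(y_n)$ is extremal.

Thus every vertex has incoming edges of both rates. Following edges backwards from any vertex, we eventually reach a cycle. On a cycle, each value $s(Y)$ is the fixed point of an affine contraction with rational coefficients. Hence $S\subset\Q$.

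\emph{Step 2: $pp'$ is coprime to $qq'$.} Otherwise, by symmetry, we may assume that a prime $\ell$ divides both $p$ and $q'$. Write $p=\ell^vp_1$ with $\ell\nmid p_1$. By Lemma~\ref{lem:pred}, every $x\in\B$ has a $\lambda$-predecessor $y$ with $|x-y|\le q$. Since $\ell$ is invertible in $R$, one of the numbers $y\pm q\ell^{-v}$ lies in $\B$, and it is also a $\lambda$-predecessor of $x$. The two digits differ by $p_1$.

Take an extremal sequence whose limit $s$ maximizes $|s|_\ell$ over $S$. Of two integers that differ by $p_1$, at least one, say $d$, satisfies $|s-d|_\ell\ge\max\{1,|s|_\ell\}$. Pull the sequence back using only such digits. The new limit $(s-d)/\lambda$ belongs to $S$ and has $\ell$-adic absolute value greater than $|s|_\ell$, which is a contradiction.

In particular, every element of $R$ is integral at every prime dividing $pp'$.

\emph{Step 3: $\ell$-adic approach.} For every extremal sequence $(x_n)$ with limit $s$ and every prime $\ell\mid pp'$, we claim that
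\begin{equation}\label{eq:adic}
\inf_n|x_n-s|_\ell=0 .
\end{equation}
Suppose that $\ell\mid p$, the other case being symmetric. Pulling back $k$ times with rate $\lambda$ gives a subsequence on which $x_n-s=\lambda^k(y_n-s')$, where $y_n\in R$ and $s'\in S$. On this subsequence $|x_n-s|_\ell\le\ell^{-k}\max\{1,|s'|_\ell\}$. As $S$ is finite and $k$ is arbitrary, \eqref{eq:adic} follows. It also shows that $s$ is integral at $\ell$.

\emph{Step 4: two contractions with a common fixed point.} Choose a strongly connected component of the graph that receives no edge from outside. By Step 1, it contains a cycle whose edges all have rate $\lambda$, and it contains an edge of rate $\mu$. Let $Y$ be a vertex on that cycle and put $s=s(Y)$. Let $F$ be the composition of the labels along the cycle, starting at $Y$. Let $G$ be the composition along a closed walk at $Y$ that uses an edge of rate $\mu$.

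Both $F$ and $G$ map $Y$ into itself and fix $s$. Being affine, they commute. Their slopes generate a subgroup of finite index in $\{\lambda^i\mu^j:i,j\in\Z\}\cong\Z^2$. Each of them induces a map on the finite set of classes. After replacing $F$ and $G$ by positive powers, we may assume that these induced maps are idempotent. Then
\begin{equation}\label{eq:idempotent}
F^iG^j(u)\sim FG(u)\qquad\text{for all }u\in X\text{ and }i,j\ge1 .
\end{equation}

\emph{Step 5: a contraction that preserves one $\ell$-adic distance.} Since $pp'>1$, some prime divides $pp'$. For each such prime let $t_\ell=v_\ell(p')/v_\ell(p)\in[0,\infty]$. None of these equals the irrational number $\log\mu/\log\lambda$. If some $t_\ell$ exceeds it, let $\ell_0$ maximize $t_\ell$ and put
\[
\gamma=\lambda^{v_{\ell_0}(p')}\mu^{-v_{\ell_0}(p)} .
\]
Otherwise let $\ell_0$ minimize $t_\ell$, and let $\gamma$ be the reciprocal of this expression. By Step 2, $v_\ell(\lambda)=v_\ell(p)$ and $v_\ell(\mu)=v_\ell(p')$ for $\ell\mid pp'$. In both cases we therefore get
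\[
0<\gamma<1,\qquad v_\ell(\gamma)\ge0\text{ for all }\ell\mid pp',\qquad v_{\ell_0}(\gamma)=0 .
\]
After replacing $\gamma$ by a positive power, it is the slope of $H=F^iG^j$ for some $i,j\in\Z$. Thus $H(x)=s+\gamma(x-s)$.

We check that $H(\B)\subset\B$. For $x\in\B$, the point $H(x)$ lies between $x$ and $s$, and hence in $[-b,b]$. It is integral at the primes dividing $pp'$, because $x$, $s$ and $\gamma$ are. It is integral at the primes not dividing $pp'qq'$, because the coefficients of $F^{\pm1}$ and $G^{\pm1}$ are. So $H(x)\in R$.

Now pick $x\in Y\cap\B$ with $x\ne s$. Since $H^k(x)\in\B\subset X$, the point $z_k=FG(H^k(x))$ lies in $X$. It lies between $x$ and $s$, so it belongs to $\B$. For $t$ sufficiently large, \eqref{eq:idempotent} gives
\[
z_k\sim F^tG^t(H^k(x))=F^{t+ik}G^{t+jk}(x)\in Y .
\]
As $z_k-s=\gamma^k(z_0-s)\ne0$, the sequence $(z_k)$ is extremal in $Y$. But $|z_k-s|_{\ell_0}$ is a nonzero constant, which contradicts \eqref{eq:adic}.
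\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rational}]
The two compressible cases follow from Theorem~\ref{thm:positive}. Suppose that neither holds, and choose $\lambda\in\Lambda$ with numerator greater than $1$. If no rate were independent of $\lambda$, the multiplicative group generated by $\Lambda$ would be finitely generated, torsion-free and of rank one. It would then be cyclic, and all rates would be powers of one rational number. So some rate is independent of $\lambda$, and Theorem~\ref{thm:rational} applies to this pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nomerge}]
Write $\lambda=p/q$ and $\mu=p'/q$, so that $R=\Z[1/q]$. Suppose that $y\sim y'$ with $y\ne y'$. After applying $f_{\lambda,0}$ enough times, we may assume that $|y|\le1$. Choose $e\ge0$ with $q^ey,q^ey'\in\Z$. Since $p$ and $p'$ are coprime to $q$, there are arbitrarily large integers $a>m$ with $p^a\equiv(p')^a\pmod{q^{e+1}}$. For such $a$,
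\[
\Omega:=\lambda^ay+q^{1-a}\Z=\mu^ay+q^{1-a}\Z,\qquad\tau:=(\mu^a-\lambda^a)(y'-y)\in q^{1-a}\Z\setminus\{0\}.
\]

Let $x\in\Omega\cap\B$. Applying item 3 of Lemma~\ref{lem:pred} a total of $a-1\ge m$ times, we find $x'\in\B$ with $|x'|\le q$ that is sent to $x$ by $a-1$ write maps of rate $\lambda$. Then $x-\lambda^{a-1}x'\in q^{1-a}\Z$. Together with $x\in\Omega$, this gives $p^{a-1}(x'-\lambda y)\in\Z$. Since $x'-\lambda y\in\Z[1/q]$ and $p$ is coprime to $q$, the number $x'-\lambda y$ is an integer. Also $y\in\B$ and $|x'-y|\le2q$, so $y$ is a $\lambda$-predecessor of $x'$.

We have found a composition of $a$ write maps of rate $\lambda$ that sends $y$ to $x$. The same argument works for $\mu$. Applying these two compositions to $y\sim y'$ gives
\[
x+\lambda^a(y'-y)\ \sim\ x\ \sim\ x+\mu^a(y'-y)\qquad\text{for all }x\in\Omega\cap\B .
\]
If $x$ and $x+\tau$ both lie in $\Omega\cap\B$, it follows that
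\[
x+\tau\ \sim\ x+\tau+\lambda^a(y'-y)=x+\mu^a(y'-y)\ \sim\ x .
\]
So all points of $(\lambda^ay+\tau\Z)\cap[-b,b]$ are equivalent, and the width is at least $2b-2|\tau|$. Letting $a\to\infty$ gives $\tau\to0$, so the width is at least $2b$. The last claim follows from Lemma~\ref{lem:dictionary}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hmm}]
Run the cell of Example~\ref{ex:thirds} with independent uniform actions, and emit each action together with its output. The $32$ writes and the two outcomes of a read give $34$ symbols. The choice of action carries no information about the bit, so the $\epsilon$-transducer again has the infinite state set $X$.

Suppose that a $\delta$-reduction identifies $x$ and $y$. Their pushed-forward kernels are within $2\delta$, and this distance is the average of the corresponding distances for the $33$ actions. Each of those is therefore at most $66\delta<1/5$. As in Lemma~\ref{lem:dictionary}, the fibres form a congruence of width at most $30\cdot66\delta<6=2b$. By Theorem~\ref{thm:nomerge}, this congruence is equality.
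\end{proof}

\end{document}
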